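# Spurious equilibria and nonlinear dynamics in risk-averse linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear-quadratic control with a nested coherent risk measure, the optimal feedback is the Riccati feedback plus a bounded correction. We ask what closed-loop dynamics this correction can create. We use Gaussian noise, positive definite weights, the Riccati terminal cost and a receding horizon. The risk measure is any lower semicontinuous law-invariant coherent one, other than the expectation, that is finite on squared Gaussian variables.

We give an explicit stable plant with two states whose optimal closed loop has nonzero equilibria for all short sampling periods and all sufficiently long horizons. As the period shrinks, the stationary law under the nominal noise concentrates on two points away from the origin, and the expected cost exceeds that of applying no control by an unbounded factor. With more states, a linear output of the noise-free optimal closed loop can imitate any bounded continuous feedback around any stable single-input linear system. The imitation holds for all time, from an open set of initial states, up to arbitrarily small input and output errors. In contrast, the optimal law stabilizes scalar plants, and the known sum-of-seminorms approximation is stabilizing in every dimension for long horizons.

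## I. Introduction

**Motivation and problem statement.** A main reason to use the linear-quadratic regulator (LQR) is that optimality brings stability with it. Sopasakis and Vlahakis [1] showed that much of the linear-quadratic (LQ) structure persists when the expectation is replaced by a nested law-invariant coherent risk measure. The value functions are
$$V_j^\star(x)=x^\top P_jx+r_j(x),$$
with $P_j$ the Riccati matrices and $r_j$ convex, even and Lipschitz. They interpret the problem as LQR with a convex regularizer, and they approximate $r_j$ by sums of seminorms.

An even convex regularizer is smallest at the origin, so one expects it to pull the state there more firmly. This suggests a question. *Does the optimal risk-averse feedback still regulate the state to the origin, and if not, what can it do instead?*

Trajectories of the noise-free closed loop are always bounded. We show that they can nevertheless stay near a nonzero equilibrium, oscillate, or follow prescribed nonlinear dynamics, even though the uncontrolled plant is stable. The controller hedges against the disturbance direction that would hurt most at the current state. The hedge can move the state to a place where the same direction hurts most, and it then sustains itself.

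**Related work.** Dynamic programming with nested risk measures is developed in [2]. The closest work is [1], which bounds approximation errors and suboptimality but does not study closed-loop stability. Stability of risk-averse predictive control is proved in [3] for switching systems whose modes all fix the origin. The terminal decrease condition used there cannot hold with additive Gaussian noise.

For additive noise and ambiguity sets of zero-mean laws, McAllister and Mohajerin Esfahani [4] prove that the Riccati terminal cost gives input-to-state stability (ISS). They also give a constrained counterexample with another terminal cost. Our examples are unconstrained and use the Riccati terminal cost, but our adversary can shift the mean. For exponential costs [5] and the Wasserstein model of [6], the optimal laws are linear.

Standard guarantees for min-max predictive control give only practical stability [7], [8], and min-max LQ control with stagewise bounds is studied in [9]. Repeating a fixed risk measure on a fine time grid is known to be very conservative [10]. We work in this regime, identify the limiting optimal feedback, and show that regulation does fail.

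Our last theorem is an inverse optimality result. Kalman [11] showed that LQ optimality strongly restricts the closed loop. Boldrin and Montrucchio [12] showed that concave dynamic programs can have arbitrary smooth policies, using heavy discounting and a tailored objective. Here the objective is quadratic and undiscounted, and the risk measure is given in advance.

The proofs borrow the monotone-scheme argument of [13], the idea of a Hamilton–Jacobi inequality that is strict away from the optimal steady states [14], the comparison of transition costs in [15], and Carleman bilinearization [16].

**Contributions.** Under Assumption 1 below:

(i) We prove that the optimal law stabilizes scalar plants, and that the sum-of-seminorms law of [1] gives ISS for long horizons (Proposition 2).

(ii) For fast-sampled problems that satisfy an isotropy condition and admit a suitable certificate, we bound the residual from both sides, uniformly over long horizons (Theorem 3).

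(iii) We exhibit a stable two-state plant whose optimal closed loop has nonzero equilibria and a stationary law that concentrates away from the origin (Theorem 5). By (i), two is the least possible dimension.

(iv) We show that noise-free optimal closed loops approximately imitate every bounded continuous feedback around a stable single-input linear system (Theorem 8).

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$ and $(t)_+=\max\{t,0\}$. The set $\operatorname{Sign}t$ is the subdifferential of $|\cdot|$ at $t$. The letter $M$ denotes constants that may change from line to line and do not depend on the sampling period or the horizon. A subscript, as in $M_T$, shows a further dependence.

## II. Problem statement

### A. Risk measures

A coherent risk measure $\rho$ is monotone, translation equivariant, positively homogeneous and subadditive. It is law invariant if it depends only on the distribution of its argument. We consider
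$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad \ell(x,u)=\|x\|_Q^2+\|u\|_R^2,$$
under the following standing assumption.

**Assumption 1.** (i) The risk measure $\rho$ is coherent, law invariant, proper and lower semicontinuous on some $\mathcal L^p$, $1\le p<\infty$. Moreover, $\rho\ne\mathbb E$, and $\rho(Z^2)<\infty$ for $Z\sim\mathcal N(0,1)$.

(ii) The $w_k$ are independent $\mathcal N(0,\Sigma)$ vectors, $\Sigma,Q,R\succ0$, and $(A,B)$ is stabilizable. The terminal cost is $\|x\|_P^2$, where $P\succ0$ solves the discrete algebraic Riccati equation.

Part (i) covers $\mathrm{AV@R}_\alpha$ and $\mathrm{EV@R}_\alpha$ for every $\alpha\in(0,1)$. It implies
$$c_\rho:=\rho(Z)>0 .$$
Indeed, $\rho=\sup_{y\in\mathcal A}\mathbb E[y\,\cdot\,]$ for a set $\mathcal A$ of densities [17], and some $y\in\mathcal A$ is nonconstant. The probability space is atomless, so we can take $Z$ comonotone with $y$. Then $\mathbb E[yZ]>0$.

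### B. Risk-averse optimal control

Starting from the terminal cost, let
$$V_{j+1}^\star(x)=\min_u\{\ell(x,u)+\rho[V_j^\star(Ax+Bu+w)]\},$$
and let $\kappa_{j+1}^\star(x)$ be the minimizer. Put $\bar R=R+B^\top PB$, $K=-\bar R^{-1}B^\top PA$ and $\bar A=A+BK$. Define
$$\begin{aligned}
\psi[r](m)&=\rho\big[2m^\top Pw+\|w\|_P^2+r(m+w)\big],\\
(\mathbf Rr)(x)&=\inf_v\big\{\|v\|_{\bar R}^2+\psi[r](\bar Ax+Bv)\big\}.
\end{aligned}\tag{1}$$
By [1, Thm. 3] and its proof, $V_j^\star=\|\cdot\|_P^2+r_j$, where $r_0=0$ and $r_{j+1}=\mathbf Rr_j$. The functions $r_j$ and $\psi_j:=\psi[r_j]$ are convex, even and Lipschitz. Also $\kappa_N^\star(x)=Kx+v_N(x)$, where $v_N(x)$ is the unique minimizer in (1) for $r=r_{N-1}$. The operator $\mathbf R$ is monotone and commutes with the addition of constants.

Our object of study is the receding-horizon closed loop
$$x_{k+1}=\bar Ax_k+Bv_N(x_k)+w_k. \tag{2}$$
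We call it *noise-free* when the same feedback is run with $w_k=0$.

### C. Sampled problems

Our examples are built from *data* $(A_c,G,Q_c,D)$ with $A_c$ Hurwitz, $Q_c\succ0$ and $D\in\mathbb R^{n_x\times d}$. For a sampling period $h>0$, set
$$A=I+hA_c,\quad B=hG,\quad Q=hQ_c,\quad R=hI,\quad \Sigma=\frac{h^2}{c_\rho^2}(DD^\top+h^2I). \tag{3}$$
For small $h$, the matrix $A$ is Schur stable and Assumption 1(ii) holds. The risk measure does not change with $h$. The scalar factor in $\Sigma$ only fixes the unit of the state, because $\rho$ is positively homogeneous.

Let $P_c\succ0$ solve $A_c^\top P_c+P_cA_c-P_cGG^\top P_c+Q_c=0$, and put $F=A_c-GG^\top P_c$. Divide the discrete Riccati equation by $h$ and apply the implicit function theorem at $h=0$. This gives
$$P=P_c+O(h),\quad K=-G^\top P_c+O(h),\quad \bar A=I+hF+O(h^2),\quad \bar R=hI+O(h^2). \tag{4}$$
Since $F^\top P_c+P_cF\prec0$, there is $\mu>0$ such that, for small $h$,
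$$\|\bar Ax\|_{P_c}\le(1-\mu h)\|x\|_{P_c}. \tag{5}$$
Finally, law invariance and coherence give
$$\rho(a^\top w)=h\sqrt{\|D^\top a\|^2+h^2\|a\|^2},\qquad \rho(\|w\|^2)=O(h^2). \tag{6}$$

## III. Cases in which the origin is stable

Following [1], let $\tilde\eta(m)=2\rho(m^\top Pw)=2c_\rho\|\Sigma^{1/2}Pm\|$. This is a norm, and so is
$$\nu_j(m)=\sum_{i=0}^j\tilde\eta(\bar A^im),\qquad 0\le j\le\infty .$$
The sum-of-seminorms law $\widehat\kappa_N$ of [1] is obtained by replacing $\psi_{N-1}$ with $\nu_{N-1}$ in (1). These norms also control the exact problem.

**Lemma 1 (Modulus of continuity).** For all $j$,
$$|\psi_j(m)-\psi_j(m')|\le\nu_j(m-m'),\qquad |r_{j+1}(x)-r_{j+1}(x')|\le\nu_j(\bar A(x-x')).$$
The map $v_N$ is odd and continuous. Moreover, $v_N(x)=-\frac12\bar R^{-1}B^\top\xi$ for a vector $\xi$ with $\bar A^\top\xi\in\partial r_N(x)$ and $\xi^\top z\le\nu_\infty(z)$ for all $z$.

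*Proof.* Suppose that $r_j$ has modulus $\nu_{j-1}(\bar A\,\cdot)$, with $\nu_{-1}=0$. By coherence,
$$\psi_j(m+z)\le\psi_j(m)+\tilde\eta(z)+\nu_{j-1}(\bar Az)=\psi_j(m)+\nu_j(z).$$
The infimum in (1) transfers this bound to $r_{j+1}$. Oddness and continuity of $v_N$ follow from evenness and strong convexity. The optimality condition is $2\bar Rv_N+B^\top\xi=0$ for some $\xi\in\partial\psi_{N-1}(\bar Ax+Bv_N)$. Inserting this subgradient inequality into (1) gives $\bar A^\top\xi\in\partial r_N(x)$. ∎

In particular $v_N$ is bounded, and so is every noise-free trajectory.

**Proposition 2 (Two stable cases).** The closed loop is ISS with respect to $w$, and globally exponentially stable when noise-free, in each of the following cases:

(i) $n_x=1$ and the feedback is $\kappa_N^\star$, for any $N\ge1$;

(ii) $n_x$ is arbitrary and the feedback is $\widehat\kappa_N$, for all sufficiently large $N$.

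*Proof.* Let $x^+$ be the noise-free successor of $x$. It suffices to show that $x\mapsto x^+$ shrinks some norm by a fixed factor less than one.

In case (i), $\psi_{N-1}(m)$ is nondecreasing in $|m|$. Comparison with $v=0$ gives $|x^+|\le|\bar A||x|$.

In case (ii), take $N$ so large that $\tilde\eta(\bar A^Nx)\le\frac12\tilde\eta(x)$ for all $x$. Comparison with $v=0$ gives
$$\nu_{N-1}(x^+)\le\nu_{N-1}(\bar Ax)\le\nu_{N-1}(x)-\tfrac12\tilde\eta(x),$$
and the two norms are equivalent. ∎

## IV. The residual at long horizons

From now on the problem is of the form (3), with $h$ small. By (4)–(6) and dominated convergence,
$$\nu_\infty(z)\to2\int_0^\infty\|D^\top P_ce^{Ft}z\|\,dt\qquad(h\to0). \tag{7}$$
Lemma 1 then shows that the $r_j$ are Lipschitz uniformly in $j$ and $h$. It also shows that, uniformly in $x$ and $N$,
$$v_N(x)\in-\tfrac12G^\top\partial r_N(x)+O(h). \tag{8}$$
We combine (8) with the following fact [18, Thm. 24.5]. If finite convex functions $f_i$ converge pointwise to $f$ on an open convex set, and $x_i\to x$ in that set, then $\partial f_i(x_i)$ eventually lies in any neighbourhood of $\partial f(x)$.

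To first order in $h$, the operator $\mathbf R$ is governed by the Hamiltonian
$$H(x,p)=\min_v\max_{\|s\|=1}\big\{\|v\|^2+p^\top(Fx+Gv+Ds)+2x^\top P_cDs\big\}. \tag{9}$$
Define
$$C=-D^\top P_cF^{-1},\qquad X=-F^{-1}(D-GG^\top C^\top).$$
Against a constant disturbance $Ds$, the continuous-time residual is $2s^\top Cx$ up to a constant, and the optimal steady state is $Xs$. The next assumption puts all unit directions $s$ on an equal footing. It always holds when $d=1$.

**Assumption 2 (Isotropy).** There is $\lambda\in\mathbb R$ with $CD+D^\top C^\top-CGG^\top C^\top=\lambda I$, and $CX$ is a multiple of $I$.

We call $W:\mathbb R^{n_x}\to\mathbb R$ a *certificate* if it has the following properties.

- **C1.** $\nabla W$ is globally Lipschitz, $W(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $W(x)\ge2\|Cx\|$.
- **C2.** There is $c>0$ such that every $x$ admits a unit vector $n$ with $n^\top Cx=\|Cx\|$ and
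$$H(x,\nabla W(x))\le\lambda-c\,\|\nabla W(x)-2C^\top n\|^2 .$$

**Theorem 3 (Long-horizon bounds).** Suppose that Assumption 2 holds and that $W$ is a certificate. For every compact set $\mathcal K$ and $\delta>0$ there are $h_0,T_0>0$ such that, whenever $h\le h_0$ and $Nh\ge T_0$, some constant $b=b(h,N)$ satisfies
$$2\|Cx\|-\delta\le r_N(x)-b\le W(x)+\delta\qquad(x\in\mathcal K).$$

There is no upper limit on $N$. The proof relies on a lemma, proved in the Appendix, which says that the adversary can change direction at little cost by doing so slowly.

**Lemma 4 (Transport of affine minorants).** Suppose that Assumption 2 holds and that $r_j(x)\ge2p_0^\top x+b_0$ for all $x$. Let $n_0,n$ be unit vectors, $T\ge1$ and $ih\in[T,3T]$. Then $r_{j+i}(x)\ge2p^\top x+b$ for all $x$, for some $p$ and $b$ with
$$\|p-C^\top n\|\le\frac MT+M_Th,\qquad b\ge b_0+ih\lambda-M\Big(\|p_0-C^\top n_0\|+\frac1T\Big)-M_Th .$$

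*Proof of Theorem 3.* Let $x_j$ maximize $r_j-W$, and set $\gamma_j=\max(r_j-W)-jh\lambda$. By C1 and the uniform Lipschitz bound, all $x_j$ lie in a ball that does not depend on $j$ or $h$. Let $n_j$ be the unit vector given by C2 at $x_j$. Put $2p_j=\nabla W(x_j)$ and $\epsilon_j=\|p_j-C^\top n_j\|\le M$.

A vertical translate of $W$ touches the convex function $r_j$ from above at $x_j$, so $2p_j\in\partial r_j(x_j)$. Since $W(x_j)\ge2n_j^\top Cx_j$, it follows that
$$r_j(x)\ge2p_j^\top x+\gamma_j+jh\lambda-M\epsilon_j\qquad\text{for all }x. \tag{10}$$

Next, C1 gives $W(m+w)\le W(m)+\nabla W(m)^\top w+M\|w\|^2$. Take $v=-\frac12G^\top\nabla W(x)$ in (1) and use (4) and (6). On the ball we obtain
$$(\mathbf RW)(x)\le W(x)+hH(x,\nabla W(x))+Mh^2 .$$
Now apply $\mathbf R$ to $r_j\le W+\gamma_j+jh\lambda$ and evaluate at $x_{j+1}$. By C2,
$$\gamma_{j+1}\le\gamma_j-4ch\,\epsilon_{j+1}^2+Mh^2. \tag{11}$$

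Fix $T\ge1$ and let $h\le\frac12$, $J=\lceil T/h\rceil$ and $N\ge2J$. Apply Lemma 4 to (10) with $j=N-2J$ and $i=J$, and evaluate at $x=0$. This gives
$$\gamma_{N-J}\ge\gamma_{N-2J}-M-M_Th .$$
Sum (11) over the same steps. If $h$ is small enough in terms of $T$, we find an index $j\in(N-2J,N-J]$ with $\epsilon_j^2\le M/T$.

For this index, $(N-j)h\in[T,3T]$. Apply Lemma 4 to (10) again, with $n_0=n_j$, and maximize over $n$. On $\mathcal K$,
$$r_N(x)\ge2\|Cx\|+\gamma_j+Nh\lambda-MT^{-1/2}-M_Th .$$
In the other direction, (11) gives
$$r_N\le W+\gamma_N+Nh\lambda\le W+\gamma_j+Nh\lambda+M_Th .$$
Take $b=\gamma_j+Nh\lambda$, choose $T$ large, set $T_0=3T$, and then choose $h_0$ small. ∎

## V. A stable plant with spurious equilibria

Consider two first-order lags in series, with a common input and diagonal weights:
$$A_c=\begin{bmatrix}-\frac12&0\\[2pt] \frac12&-\frac13\end{bmatrix},\quad G=\begin{bmatrix}1\\1\end{bmatrix},\quad Q_c=\begin{bmatrix}\frac34&0\\0&\frac89\end{bmatrix},\quad D=\begin{bmatrix}6\\0\end{bmatrix}. \tag{12}$$
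Direct substitution gives
$$P_c=\operatorname{diag}\big(\tfrac12,\tfrac23\big),\quad F=\begin{bmatrix}-1&-\frac23\\0&-1\end{bmatrix},\quad C=\begin{bmatrix}3&-2\end{bmatrix},\quad \lambda=35 .$$
We use the coordinates $\sigma=Cx$ and $y=[\,0\ \ {-1}\,]x$. In them, $D^\top P_cx=\sigma-2y$, and $\dot x=Fx+Gv+Ds$ reads
$$\dot\sigma=-\sigma+2y+v+18s,\qquad \dot y=-y-v. \tag{13}$$
Let $\mathcal O=\{|\sigma|<23,\ |y|<3\}$. Let $\bar x=-(\frac13,1)^\top$, which is the point $\sigma=y=1$.

**Theorem 5 (Loss of regulation).** Let $\rho$ satisfy Assumption 1(i), and consider (3) with the data (12). Let $h\to0$ and $Nh\to\infty$, at arbitrary relative rates. Then:

(i) Locally uniformly on $\mathcal O\setminus\{Cx=0\}$,
$$\kappa_N^\star(x)\to-G^\top P_cx-\operatorname{sign}(Cx).$$

(ii) For every small $\delta>0$, each of the two ellipsoids $\|x\mp\bar x\|_{P_c}\le\delta$ is eventually forward invariant for the noise-free closed loop and contains an equilibrium of it.

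(iii) Under the nominal Gaussian noise, the invariant law of (2) converges weakly to the uniform law on $\{\bar x,-\bar x\}$, and the stationary value of $\mathbb E[\ell(x,\kappa_N^\star(x))]/h$ tends to $1$. With $u=0$, the corresponding value is $O(h)$.

The mechanism can be read from the transfer function $C(zI-F)^{-1}G=(z-1)/(z+1)^2$. The correction $v=-\operatorname{sign}\sigma$ reduces $|\sigma|$ at first, but sustains it in steady state. Part (iii) shows that the effect persists under the very noise for which the controller was designed.

The proof needs two lemmas, both proved in the Appendix.

**Lemma 6 (Certificate).** For each $\delta\in(0,1]$, the data (12) admit a certificate with $W\le2|\sigma|+\delta$ on $\mathcal O$.

**Lemma 7 (Relay dynamics).** Let $\mathcal B=\{|\sigma|\le8,\ |y|\le\frac52\}$, and consider a solution of
$$\dot\sigma=-\sigma+2y-\theta+b(t),\qquad \dot y=-y+\theta,\qquad \theta\in\operatorname{Sign}\sigma, \tag{14}$$
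that starts in $\mathcal B$. Suppose that $b=0$ on $[0,3)$, that $\sigma(3)+y(3)\ge0$, and that $b=\beta$ on $[3,\infty)$. For every $\delta>0$ and all sufficiently small $\beta>0$,
$$\|x(t)-\bar x\|_{P_c}\le\delta/2\qquad\text{for all }t\ge\log(1/\beta)+M_\delta .$$

*Proof of Theorem 5.* (*Feedback*) By Theorem 3 and Lemma 6, $r_N-r_N(0)\to2|\sigma|$ uniformly on $\mathcal O$. Since $CG=1$, (8) shows that along any sequence of states tending to $x\in\mathcal O$,
$$\text{every limit point of }v_N\text{ lies in }-\operatorname{Sign}(Cx). \tag{15}$$
Together with (4), this proves (i).

(*Equilibria*) Fix $\delta$ so small that the $P_c$-ball of radius $2\delta$ about $\bar x$ lies in $\mathcal O\cap\{\sigma>0\}$. On that ball $v_N=-1+o(1)$, and $F\bar x=G$. Hence
$$\bar Ax+Bv_N(x)-\bar x=\bar A(x-\bar x)+o(h). \tag{16}$$
By (5), the ball of radius $\delta$ is eventually mapped into itself. Brouwer's theorem and oddness give (ii).

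(*Tightness*) The chain (2) has a positive continuous transition density. It satisfies a geometric drift condition because $v_N$ is bounded. It therefore has a unique invariant law [19], which is symmetric because $v_N$ is odd. Take the chain to be stationary.

Lemma 1 and (7) give
$$\limsup\ \sup_x|v_N(x)|\le\int_0^\infty|3-2t|e^{-t}dt=1+4e^{-3/2}<2 .$$
Write $x_0=\sum_{i\ge1}\bar A^{i-1}Bv_N(x_{-i})+\sum_{i\ge1}\bar A^{i-1}w_{-i}$. The impulse responses from $v$ to $\sigma$ and $y$ are $(1-2t)e^{-t}$ and $-e^{-t}$. The first sum therefore has $|\sigma|\le6+o(1)$ and $|y|\le2+o(1)$. The second sum is centred Gaussian with covariance $O(h)$. Thus $\mathsf P(x_0\in\mathcal B)\to1$, and $\|x_0\|^2$ is uniformly integrable.

Let $U$ be the union of the two ellipsoids in (ii). For small $\beta$, put $T=\log(1/\beta)+M_\delta$ and $J=\lceil T/h\rceil$. We may assume $e^{-\mu T}\le\frac12$. We compare the probabilities of leaving and entering $U$ in $J$ steps.

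(*Leaving $U$*) Let $Z_k=\sum_{i=0}^{k-1}\bar A^{k-1-i}w_i$. Its covariance is $O(h)$, uniformly in $k$. Hence $\max_{k\le J}\|Z_k\|_{P_c}\le\delta/4$, except with probability at most $MJe^{-c_1/h}$, where $c_1>0$ does not depend on $\beta$.

Suppose that this bound holds and that $\|x_0-\bar x\|_{P_c}\le\delta$. Induction with (5) and (16) keeps $x_k$ in the ball of radius $2\delta$ and gives
$$\|x_k-\bar x-Z_k\|_{P_c}\le(1-\mu h)^k\delta+o(1)\qquad(k\le J).$$
So $x_J\in U$. By symmetry,
$$\mathsf P(x_J\notin U\mid x_0)\le MJe^{-c_1/h}\qquad(x_0\in U). \tag{17}$$

(*Entering $U$*) Let $x_0\in\mathcal B$, and let $\varsigma\in\{\pm1\}$ be the sign of $\sigma+y$ at step $\lceil3/h\rceil$. Define a law $\widetilde{\mathsf P}$ by adding the mean $h\varsigma\beta D/18$ to $w_k$ from that step on. Since $h^2D^\top\Sigma^{-1}D\le c_\rho^2$, its relative entropy with respect to $\mathsf P$ over $J$ steps is at most $\frac12c_\rho^2\beta^2J$.

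Form $Z_k$ from the centred disturbances. The event $\max_{k\le J}\|Z_k\|\le h^{1/4}$ has $\widetilde{\mathsf P}$-probability tending to one. We claim that eventually $x_J\in U$ on this event, for all $x_0\in\mathcal B$.

Otherwise, take a sequence of offending paths, with $\varsigma=1$ by symmetry. The linear interpolants of $x_k-Z_k$ at the times $kh$ are uniformly Lipschitz, so a subsequence converges uniformly. The limit solves the differential equations in (14), with $b$ as in Lemma 7 and $|\theta|\le2$. For $\beta\le1$, such solutions stay in $\mathcal B\subset\mathcal O$. Then (15) gives $\theta\in\operatorname{Sign}\sigma$ almost everywhere. Lemma 7 now contradicts $x_J\notin U$, which proves the claim.

For any event $E$, the relative entropy is at least $\widetilde{\mathsf P}(E)\log(1/\mathsf P(E))-\log2$. Using $\widetilde{\mathsf P}(x_J\in U)\ge\frac12$, we obtain
$$\mathsf P(x_J\in U\mid x_0)\ge\tfrac14e^{-c_\rho^2\beta^2J}\qquad(x_0\in\mathcal B). \tag{18}$$

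(*Balance*) By stationarity, $\mathsf P(x_0\notin U,\,x_J\in U)=\mathsf P(x_0\in U,\,x_J\notin U)$. Combining this with (17) and (18),
$$\mathsf P(x_0\in\mathcal B\setminus U)\le MJ\exp\big(c_\rho^2\beta^2J-c_1/h\big).$$
Fix $\beta$ so small that $c_\rho^2\beta^2T<c_1$, which is possible because $T$ is logarithmic in $1/\beta$. The right-hand side then tends to zero. Since $\delta$ is arbitrary and the law is symmetric, weak convergence follows.

At $\pm\bar x$, the limiting input is $\mp\frac16$ and the limiting value of $\ell/h$ is $\frac1{12}+\frac89+\frac1{36}=1$. Uniform integrability gives convergence of the expected cost. With $u=0$, the stationary covariance is $O(h)$ because $A_c$ is Hurwitz. ∎

## VI. Imitation of nonlinear feedback systems

With more states, the optimal closed loop can do much more than settle at the wrong point. Consider the target system
$$\dot z=F_1z+g\,\big(\phi(z)+e(t)\big),\qquad z(0)=z_0\in\mathbb R^{n_z}, \tag{19}$$
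where $F_1$ is Hurwitz, $g\in\mathbb R^{n_z}$, $\phi:\mathbb R^{n_z}\to\mathbb R$ is bounded and continuous, and $e$ is an input error.

**Theorem 8 (Imitation).** Let $\rho$ satisfy Assumption 1(i). For every target (19) and all $\delta,\bar z>0$, there are data $(A_c,G,Q_c,D)$ with $A_c$ Hurwitz and $Q_c\succ0$, a matrix $\Pi$, a polynomial map $\mathcal E$, and numbers $\tau,h_0,T_0>0$ with the following property.

If $h\le h_0$, $Nh\ge T_0$, $\|z_0\|\le\bar z$ and $\|x_0-\mathcal E(z_0)\|\le\tau$, then the noise-free optimal closed loop of (3) satisfies
$$\|\Pi x_k-z(\tau kh)\|\le\delta\qquad\text{for all }k\ge0,$$
where $z$ solves (19) for some $e$ with $\sup_t|e(t)|\le\delta$.

On a bounded set, every scalar equation $\zeta^{(m)}=f(\zeta,\dots,\zeta^{(m-1)})$ with continuous $f$ can be written as (19) in companion form. For example, taking the van der Pol equation and a small $\delta$ gives an optimal closed loop whose output circulates near the limit cycle forever.

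We first realize a class of systems with a single unit-vector nonlinearity. The proof is in the Appendix.

**Proposition 9 (Unit-vector systems).** Let $F_0$ be Hurwitz, and let $q$ and $G_0$ be matrices with $qG_0=0$. For $x=(\sigma,y)$ with $\sigma\in\mathbb R^d\setminus\{0\}$, put
$$\mathcal F(x)=\Big(-\sigma-qy-\frac{\sigma}{\|\sigma\|},\ \ F_0y-G_0\frac{\sigma}{\|\sigma\|}\Big).$$
For every compact $\mathcal K\subset\{\sigma\ne0\}$ and $\iota>0$, there are data with $A_c$ Hurwitz and $Q_c\succ0$, and numbers $h_0,T_0>0$, such that
$$\|\bar Ax+Bv_N(x)-x-h\mathcal F(x)\|\le\iota h\qquad(x\in\mathcal K,\ h\le h_0,\ Nh\ge T_0).$$

*Proof of Theorem 8.* (*Bilinear lifting*) After rescaling $g$ and $\delta$, assume $|\phi|\le1$. All solutions of
$$z'=F_1z+g(\vartheta-2),\qquad \vartheta(t)\in[0,4],\quad\|z(0)\|\le\bar z, \tag{20}$$
stay in a closed ball $\mathcal Z$. Choose a polynomial $p$ with $p\ge\frac13$ and $|1/p-2-\phi|\le\delta/2$ on $\mathcal Z$. Write $p=a^\top\mathbf m$, where $\mathbf m(z)$ lists all monomials up to some positive degree, including the constant one.

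Along (20),
$$\mathbf m'=(\Phi+\vartheta\Psi)\mathbf m+e_0$$
for constant matrices $\Phi$ and $\Psi$. Here $e_0$ is the coordinate vector of the constant monomial, whose equation we write as $1'=-1+1$.

Order the monomials by degree. Then $\Psi$ is strictly block lower triangular and $\Phi$ is block lower triangular. The diagonal blocks of $\Phi$ are Hurwitz, since their eigenvalues are $-1$ or sums of eigenvalues of $F_1$. Solving block by block gives a constant $M_1$ such that, for all signals $\vartheta\in[0,4]$,
$$\Delta'=(\Phi+\vartheta\Psi)\Delta+\omega\quad\Longrightarrow\quad\sup\|\Delta\|\le M_1\big(\|\Delta(0)\|+\sup\|\omega\|\big). \tag{21}$$

Choose $\epsilon\in(0,\delta]$ so that $z\in\mathcal Z$ and $\|y-\mathbf m(z)\|\le\epsilon$ imply
$$a^\top y\ge\tfrac14,\qquad |1/(a^\top y)-1/p(z)|\le\delta/2 .$$
Let $\mathcal Y$ be the compact set of all such $y$.

(*Division by normalization*) Put $\Lambda=\begin{bmatrix}a^\top\\ \gamma I\end{bmatrix}$ and $\Theta=[\,e_0\ \ \gamma^{-1}\Psi\,]$. As $\gamma\downarrow0$, uniformly on $\mathcal Y$,
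$$\frac{\Theta\Lambda y}{\|\Lambda y\|}=\frac{e_0\,a^\top y+\Psi y}{\sqrt{(a^\top y)^2+\gamma^2\|y\|^2}}\ \longrightarrow\ e_0+\frac{\Psi y}{a^\top y}.$$
Fix $\gamma$ so that the error is at most $\epsilon/(4M_1)$.

(*Realization*) For $\tau\in(0,1)$, consider
$$\dot\sigma=-\sigma+\tau^{-1}\Lambda y_2-\frac{\sigma}{\|\sigma\|},\qquad
\dot y_1=\tau\Big(\Phi y_1+\Theta\frac{\sigma}{\|\sigma\|}\Big),\qquad
\dot y_2=-y_2+y_1. \tag{22}$$
This has the form required by Proposition 9. Indeed, $F_0$ is Hurwitz, and $qG_0=0$ because $q$ reads only $y_2$ while $G_0$ drives only $y_1$. Let
$$\mathcal K=\big\{y_1\in\mathcal Y,\ \|y_2-y_1\|\le\tfrac18,\ \|\tau\sigma-\Lambda y_1\|\le\tfrac18\big\},\qquad \mathcal E(z)=\big(\tau^{-1}\Lambda\mathbf m(z),\mathbf m(z),\mathbf m(z)\big).$$
On $\mathcal K$ we have $\|\Lambda y_1\|\ge\frac14$, so $\sigma\ne0$.

Apply Proposition 9 with $\iota=\tau^2/2$. After decreasing $h_0$, the linear interpolant of the closed loop solves (22) with an additive error of norm at most $\tau^2$, for as long as it stays in $\mathcal K$. The implied constants below depend only on objects chosen before $\tau$.

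Up to the exit time from $\mathcal K$, we have $\dot y_1=O(\tau)$. First $y_2-y_1$, and then $\tau\sigma-\Lambda y_1$, satisfies an equation $\dot\xi=-\xi+O(\tau)$ with $\xi(0)=O(\tau)$. Both are therefore $O(\tau)$, and so
$$\sigma/\|\sigma\|=\Lambda y_1/\|\Lambda y_1\|+O(\tau).$$
In the slow time $\tau t$, with $\vartheta=1/(a^\top y_1)\in(0,4]$, this gives
$$y_1'=(\Phi+\vartheta\Psi)y_1+e_0+\omega,\qquad\|\omega\|\le\epsilon/(4M_1)+O(\tau).$$

Let $z$ solve (20) from $z_0$ with this same signal $\vartheta$. By (21),
$$\|y_1-\mathbf m(z)\|\le\epsilon/4+O(\tau).$$
For small $\tau$, these estimates keep the trajectory in the interior of $\mathcal K$, so it never exits. Finally, let $\Pi x$ be the degree-one block of $y_1$, and put $e=\vartheta-2-\phi(z)$. The choices of $p$ and $\epsilon$ give both error bounds. ∎

## VII. Conclusions and future work

The decomposition of [1] keeps noise-free trajectories bounded, but it does not make them converge to the origin. For every risk measure satisfying Assumption 1(i), however close to the expectation, a stable two-state plant can be held away from the origin by its optimal controller. Larger plants can be driven through prescribed nonlinear motions, and lengthening the horizon removes neither effect. The sum-of-seminorms approximation thus has a stability guarantee that the exact solution lacks.

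Our thresholds on $h$ and $N$ are not explicit and may depend on $\rho$. The dimension in Theorem 8 depends on the target and on the accuracy. Theorem 5 does not decide whether the origin retains a basin of attraction that vanishes with $h$. It also remains open which plants are regulated for all weights, and what happens when the per-step risk aversion is reduced together with $h$.

## Appendix

*Proof of Lemma 4.* Suppose that $r_j(x)\ge2p^\top x+b$ for all $x$, and let $s$ be a unit vector. Monotonicity and (6) give
$$\psi_j(m)\ge2\tilde p^\top m+b+2hp^\top Ds,\qquad \tilde p=p+hPDs .$$
Minimizing over $v$ in (1) yields an affine minorant of $r_{j+1}$ with coefficients
$$p^+=\bar A^\top\tilde p,\qquad b^+=b+2hp^\top Ds-\|B^\top\tilde p\|^2_{\bar R^{-1}} .$$
By (4) and $F^\top C^\top=-P_cD$, this is a first-order scheme for
$$\dot p=F^\top(p-C^\top s),\qquad \dot b=2p^\top Ds-\|G^\top p\|^2. \tag{23}$$

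Let $s(t)$ move on the unit sphere from $n_0$ to $n$ during $[0,ih]$, with $\|\dot s\|\le\pi/T$. If $d=1$ and $n=-n_0$, first replace $(p_0,n_0)$ by $(-p_0,-n_0)$, which evenness of $r_j$ permits. The uniform Lipschitz bound gives $\|p_0\|\le M$. The scheme therefore has error at most $M_Th$ on $[0,ih]$.

Put $e=p-C^\top s$. Then $\dot e=F^\top e-C^\top\dot s$, so
$$\|e(t)\|\le M\big(\|e(0)\|\exp(-\mu t)+1/T\big).$$
This gives the bound on the final slope. For the intercept, Assumption 2 implies $\dot s^\top CXs=0$, and hence
$$\dot b=\lambda-2e^\top FXs-\|G^\top e\|^2=\lambda-2\frac{d}{dt}(e^\top Xs)+2e^\top X\dot s-\|G^\top e\|^2 .$$
Each of the last three terms has an integral of size at most $M(\|e(0)\|+1/T)$. ∎

Both certificates below use the following identity. For unit vectors $n,s$, a vector $\sigma=\varrho n$, and scalars $\theta,L$,
$$\begin{aligned}
\Gamma&:=1+2\theta n^\top(-\sigma-n+Ls)+2\sigma^\top s-(2L-1)\\
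&=-2(1-\theta)(L-1-\varrho)-(\varrho+L\theta)\|s-n\|^2 .
\end{aligned}\tag{24}$$
We also put $E=\|s-\theta n\|$. For $\theta\ge0$,
$$E^2=(1-\theta)^2+\theta\|s-n\|^2,\qquad |1-\theta|\le E,\qquad \|s-n\|\le2E. \tag{25}$$

*Proof of Lemma 6.* Write $\sigma=\varrho n$ with $\varrho\ge0$ and $n=\pm1$. Let
$$\theta(\varrho)=\min\{1,\varrho/\delta\}+(\varrho-23)_+,\qquad z=(|y|-3)_+,\qquad W=f(\varrho)+3z^2,$$
where $f'=2\theta$ and $f(\varrho)=2\varrho$ on $[\delta,23]$. Then C1 holds, and $W\le2|\sigma|+\delta$ on $\mathcal O$.

Take $v=-n$ in (9), and use (13) and (24) with $L=18$. The expression in braces, minus $\lambda$, equals
$$\Gamma-4y(s-\theta n)+6z\operatorname{sign}(y)(n-y)\ \le\ \Gamma+12E+4Ez-6z^2 .$$
We claim that $\Gamma\le-2E^2-12E$.

- If $\theta\le1$, then either $\theta=1$ or $\varrho\le1$. Hence $\Gamma\le-32(1-\theta)-18\theta(s-n)^2\le-32E$ for $s=\pm n$. This suffices because $E\le2$.
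- If $\theta>1$, then $\varrho=22+\theta$ and $\Gamma=-2(\theta-1)(\theta+5)-(22+19\theta)(s-n)^2$. For $s=n$ this equals $-2E(E+6)$. For $s=-n$ it is at most $-2(\theta+1)(\theta+7)=-2E(E+6)$.

The whole expression is therefore at most $-2E^2+4Ez-6z^2\le-(1-\theta)^2-2z^2$. Since $\|\nabla W-2C^\top n\|\le M(|1-\theta|+z)$, property C2 follows. ∎

*Proof of Lemma 7.* Almost everywhere on $\{\sigma=0\}$ we have $\dot\sigma=0$, and hence $\theta=2y+b$ and $\dot y=y+b$.

We first show that the quadrant $\{\sigma\ge0,\,y\ge0\}$ is forward invariant when $b\ge0$. Let $\Xi=(-\sigma)_++(-y)_+$. Almost everywhere:

- where $\sigma>0$, we have $\dot\Xi\le0$;
- where $\sigma=0$, we have $\dot\Xi\le\Xi$;
- where $\sigma<0$, we have $-\dot\sigma\le2(-y)_+-1$ and $\frac d{dt}(-y)_+\le1$.

Thus $\dot\Xi\le2\Xi$, and Grönwall's inequality gives invariance. When $b=0$, the opposite quadrant is invariant by symmetry.

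While $\sigma y<0$, the quantity $|y|$ decreases at rate at least one. So the solution reaches one of the two quadrants before time $3$. Since $\sigma(3)+y(3)\ge0$, it lies in the nonnegative quadrant from time $3$ on.

There, $\dot y\ge\min\{1-y,\,y+\beta\}$. For small $\beta$, it follows that $y\ge\frac34$ from time $\log(1/\beta)+4$ on. After that time $\theta=2y+\beta$ is impossible, so $\theta=1$ almost everywhere. The solution, which has stayed in $\mathcal B$, then converges to $(\sigma,y)=(1+\beta,1)$ at a fixed exponential rate. ∎

*Proof of Proposition 9.* (*Data*) Define $Fx=(-\sigma-qy,\,F_0y)$, and let $S\succ0$ solve $F_0^\top S+SF_0=-I$. For $\beta>0$ and $L\ge2$, put
$$G=\begin{bmatrix}I\\G_0\end{bmatrix},\qquad D=\begin{bmatrix}LI\\G_0\end{bmatrix},\qquad \|x\|_{P_c}^2=\frac1L\|\sigma+qy\|^2+\beta\Big\|y-\frac{G_0\sigma}{L}\Big\|_S^2,$$
$$A_c=F+GG^\top P_c,\qquad Q_c=-F^\top P_c-P_cF-P_cGG^\top P_c .$$
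Then $P_c$ solves the continuous Riccati equation, with closed-loop matrix $F$.

Substitute $\sigma=\sqrt L\,\hat\sigma$ and let $L\to\infty$. The quadratic forms of $P_c$ and of $Q_c-P_cGG^\top P_c$ converge, respectively, to
$$\|\hat\sigma\|^2+\beta\|y\|_S^2\qquad\text{and}\qquad2\|\hat\sigma\|^2+\beta\|y\|^2-2\beta^2\|G_0^\top Sy\|^2 .$$
Fix $\beta$ so small that both are positive definite. For large $L$ we then have $P_c\succ0$, $Q_c\succ0$ and
$$A_c^\top P_c+P_cA_c=-(Q_c-P_cGG^\top P_c)\prec0,$$
so $A_c$ is Hurwitz.

Because $qG_0=0$, we have $D^\top P_cx=\sigma+qy$. Hence $Cx=\sigma$, $CG=I$, $CD=LI$ and $Xs=((L-1)s,\,0)$. Assumption 2 holds with $\lambda=2L-1$.

(*Certificate*) Write $\sigma=\varrho n$ with $\varrho\ge0$ and $\|n\|=1$. Let
$$\theta(\varrho)=\max\Big\{\min\{1,L\varrho\},\ \frac{\varrho}{L-1}\Big\},\qquad W=f(\varrho)+L^{-1/2}\|y\|_S^2,$$
where $f'=2\theta$ and $f(\varrho)=2\varrho$ on $[1/L,\,L-1]$. Then C1 holds. Since $\theta$ lies between $1$ and $\varrho/(L-1)$, (24) and (25) give $\Gamma\le-(L-1)E^2$.

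With $v=-n$, the expression in braces in (9), minus $\lambda$, equals
$$\Gamma+2(qy)^\top(s-\theta n)+2L^{-1/2}y^\top SG_0(s-n)-L^{-1/2}\|y\|^2 .$$
By (25), the two middle terms sum to at most $(2\|q\|+4\|SG_0\|)E\|y\|$. For large $L$, the whole expression is therefore at most
$$-\tfrac12(L-1)(1-\theta)^2-\tfrac12L^{-1/2}\|y\|^2,$$
which gives C2.

(*Feedback*) As $L\to\infty$, $W\to2\|\sigma\|$ locally uniformly, while $F$ and $G$ stay fixed. By Theorem 3, we can make $r_N$ minus a constant arbitrarily close to $2\|\sigma\|$ on a ball containing $\mathcal K$ in its interior. To do so, we choose first $L$, and then $T_0$ and $h_0$.

The function $2\|\sigma\|$ is differentiable near $\mathcal K$. By (8) and the convergence of subgradients, $v_N$ is then arbitrarily close to $-\sigma/\|\sigma\|$, uniformly on $\mathcal K$. Since $\mathcal F(x)=Fx-G\sigma/\|\sigma\|$, the claim follows from (4). ∎
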